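\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{enumitem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\title{Upper bounds for biorthogonal families to complex exponentials by finite differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aim of this note is to give a short proof of the upper bound of Gonz\'alez-Burgos and Ouaili for families biorthogonal to $\{e^{-\Lambda_k t}\}_{k\ge1}$ in $L^2(0,T;\C)$. The complex exponents grow quadratically and may condense in groups whose size is controlled by an integer $q$. We remove the exponentials one at a time with two-point difference operators, so that no multiplier, Paley--Wiener theorem or restriction argument is needed. The general estimate is recovered with its full dependence on the parameters. The smaller prefactor stated by those authors for real sequences is obtained for $k\ge q$. An example shows that it cannot hold for every $k$ with a constant independent of $q$, and we give a corrected prefactor.
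\end{abstract}

\section{Introduction and main results}\label{s1}

The moment method of Fattorini and Russell \cite{FR1,FR2} builds null controls for parabolic problems from functions biorthogonal to a sequence of exponentials. The norms of these functions determine the bound one obtains for the cost of fast controls. For coupled systems the exponents can be complex and arbitrarily close to each other, and the estimates have to account for this.

Given pairwise distinct complex numbers $\Lambda=\{\Lambda_k\}_{k\ge1}$ and $T>0$, we write $e_k(t)=e^{-\Lambda_kt}$.

\begin{definition}
A family $\{q_k\}_{k\ge1}\subset L^2(0,T;\C)$ is \emph{biorthogonal} to $\{e_k\}_{k\ge1}$ if
\[
\int_0^Te_n(t)\,\overline{q_k(t)}\,dt=\delta_{kn},\quad\forall k,n\ge1 .
\]
\end{definition}

There are two standard ways to estimate such families. The first forms an infinite product vanishing at the exponents, corrects its growth with a multiplier, and applies the Paley--Wiener theorem. For quadratically growing, well separated exponents it gives bounds of the form $Ce^{C(\sqrt{|\Lambda_k|}+1/T)}$; see \cite{SAI,BBGBO,CMV}. The second works on $(0,\infty)$ with Blaschke products and then needs a separate argument to return to $(0,T)$. We refer to \cite{AKBGBdT,BBM} and, for a pointer to a recent elementary version, to \cite[Appendix A.1]{LPT}. The lecture notes \cite{Boyer} give a general account of the subject.

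Gonz\'alez-Burgos and Ouaili \cite{GBO} followed the first route without assuming that the exponents are separated. They worked in the following class.

\begin{definition}\label{d1}
Let $\beta\ge0$, let $\rho,p_0,p_1,p_2,\alpha>0$ and let $q\ge1$ be an integer. We write $\Lambda\in\calL(\beta,\rho,q,p_0,p_1,p_2,\alpha)$ when:
\begin{enumerate}[label=(H\arabic*),itemsep=0pt]
\item\label{H1} the $\Lambda_n$ are pairwise distinct;
\item\label{H2} $\Re\Lambda_n>0$ for all $n$;
\item\label{H3} $|\Im\Lambda_n|\le\beta\sqrt{\Re\Lambda_n}$ for all $n$;
\item\label{H4} $|\Lambda_n|\le|\Lambda_{n+1}|$ for all $n$;
\item\label{H5} $|\Lambda_k-\Lambda_n|\ge\rho|k^2-n^2|$ whenever $|k-n|\ge q$;
\item\label{H6} $p_1,p_2\ge p_0$, and $\calN(r):=\#\{n:|\Lambda_n|\le r\}$ satisfies
\[
-\alpha+p_1\sqrt r\le\calN(r)\le\alpha+p_2\sqrt r,\quad\forall r>0 .
\]
\end{enumerate}
\end{definition}

The condensation of the sequence near $\Lambda_k$ is measured by
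\[
\calP_k:=\prod_{n\ge1,\ 1\le|n-k|<q}\frac1{|\Lambda_n-\Lambda_k|}.
\]
This product has $m_k:=\min\{k,q\}+q-2\le 2q-2$ factors, and it equals $1$ if $q=1$. The main theorem of \cite{GBO}, Theorem~1.2 there, provides for every $T>0$ a biorthogonal family such that
\begin{equation}\label{GBO}
\|q_k\|_{L^2(0,T;\C)}\le\calH_1\exp\left[C\left(1+\calH_2\sqrt{|\Lambda_k|}+\frac{(1+p_2)^2}{T}\right)\right]\calP_k
\end{equation}
for all $k\ge1$. Here $C$ depends only on $|\Lambda_1|$, $\beta$, $p_0$ and $\alpha$, it is increasing in $\alpha$, and
\[
\calH_1=\left(\frac{1+\rho p_2^2+q^2}{\rho^2p_1^4}\right)^{2q-2},\qquad
\calH_2=1+q+\sqrt T+\frac{1+q}{\rho^2p_1^2}+p_2 .
\]
For real sequences, that theorem also states \eqref{GBO} with the smaller quantities
\[
\calH_1^{\rm r}=\left(\frac{1+\rho p_2^2}{\rho^2p_1^4}\right)^{2q-2},\qquad
\calH_2^{\rm r}=1+q+\sqrt T+\frac{1}{\rho^2p_1^2}+p_2 .
\]
The explicit dependence on the parameters is used in applications, for instance in \cite{BD}, where $q$ grows with a frequency cut-off.

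Our first result is a slightly stronger form of \eqref{GBO}. With $x_+=\max\{x,0\}$, we set
\[
B_k:=\frac{1+\rho p_2^2+(q-k)_+^2}{\rho^2p_1^4}.
\]

\begin{theorem}\label{t1}
Let $\Lambda\in\calL(\beta,\rho,q,p_0,p_1,p_2,\alpha)$. There is a constant $C>0$, depending only on $|\Lambda_1|$, $p_0$ and $\alpha$ and increasing in $\alpha$, with the following property. For every $T>0$ there is a family $\{q_k\}_{k\ge1}$ biorthogonal to $\{e_k\}_{k\ge1}$ in $L^2(0,T;\C)$ such that, for all $k\ge1$,
\begin{equation}\label{main}
\|q_k\|_{L^2(0,T;\C)}\le B_k^{m_k}\exp\left[C\left(\Big(q+p_2+\frac1{\sqrt\rho}\Big)\sqrt{|\Lambda_k|}+\frac{(1+p_2)^2}{T}\right)\right]\calP_k .
\end{equation}
In particular, whether $\Lambda$ is real or not:
\begin{enumerate}[itemsep=0pt]
\item inequality \eqref{GBO} holds for all $k\ge1$, even with $\calH_2^{\rm r}$ in place of $\calH_2$;
\item it holds with both $\calH_1^{\rm r}$ and $\calH_2^{\rm r}$ for all $k\ge q$;
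\item it holds with both $\calH_1^{\rm r}$ and $\calH_2^{\rm r}$ for all $k\ge1$ if $C$ may also depend on $q$.
\end{enumerate}
\end{theorem}

\begin{remark}
One assertion of \cite[Theorem 1.2]{GBO} is not contained in Theorem~\ref{t1}: the use of $\calH_1^{\rm r}$ for real sequences when $k<q$, with $C$ independent of $q$. That assertion is false, as Proposition~\ref{p1} shows, and \eqref{main} is a corrected form of it. The paper \cite{GBO} also proves lower bounds under an additional hypothesis. They form a separate theorem, which we do not discuss.
\end{remark}

Theorem~\ref{t1} will follow quickly from our second result, which assumes only that the exponents are distinct and grow at least quadratically.

\begin{theorem}\label{t2}
Let $p>0$ and let $\{\Lambda_n\}_{n\ge1}$ be pairwise distinct complex numbers with $|\Lambda_n|\ge n^2/p^2$ for all $n$. For every $T>0$ there is a family $\{q_k\}_{k\ge1}$ biorthogonal to $\{e_k\}_{k\ge1}$ in $L^2(0,T;\C)$ such that, for all $k\ge1$,
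\begin{equation}\label{general}
\|q_k\|_{L^2(0,T;\C)}\le\frac1p\exp\left(4\pi p\sqrt{|\Lambda_k|}+\frac{4\pi^2p^2}{T}\right)W_k,
\qquad W_k:=\prod_{n\ne k}\left(1+\frac{|\Lambda_k|}{|\Lambda_n-\Lambda_k|}\right).
\end{equation}
\end{theorem}

The product $W_k$ converges because $|\Lambda_n-\Lambda_k|\ge n^2/p^2-|\Lambda_k|$.

The idea of the proof is as follows. For real $\mu\ne0$, the operator
\[
u\longmapsto\frac{u(\cdot+h)-e^{-\mu h}u}{1-e^{-\mu h}}
\]
preserves constants and annihilates $e^{-\mu t}$. If we choose the step $h=|\mu|^{-1}\log(1+|\mu|/R)$, the moduli of its two coefficients add up to exactly $1+2R/|\mu|$. Complex values of $\mu$ turn out to be no worse. We use one such operator for each $\mu=\Lambda_n-\Lambda_k$, $n\ne k$. When $R$ is of order $|\Lambda_k|+p^2/T^2$, the steps add up to at most $T/2$, and the product of the numbers $1+2R/|\mu|$ gives \eqref{general}.

Removing exponentials one at a time, by operators built from translations, is a known device; see Haraux \cite{Haraux}. For imaginary $\mu$ and $h=\pi/|\mu|$, the symbol of the operator above is a cosine up to a phase, and products of trigonometric factors are classical in the theory of exponential systems \cite{Redheffer}. The closest argument we know is in Marbach's notes \cite[Sections 1.3 and 2.6]{Marbach}. He treats finitely many modes of the heat equation with Gautschi's bound for inverse Vandermonde matrices \cite{Gautschi}, which amounts to using difference operators with a common step. He then reaches all the modes by a Lebeau--Robbiano iteration. What we add is the logarithmic step adapted to each exponent, which handles all the modes at once, and the estimate of Lemma~\ref{l3} for complex exponents.

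Section~\ref{s2} contains two elementary properties of the class $\calL$ and the counterexample for real sequences. Theorems~\ref{t1} and~\ref{t2} are proved in Section~\ref{s3}. Beyond calculus, we use only the Riesz representation theorem and Euler's product formulas.

\section{Some properties of the sequences in the class $\calL$. An example}\label{s2}

We begin with the size of the exponents.

\begin{lemma}\label{l1}
If $\Lambda\in\calL(\beta,\rho,q,p_0,p_1,p_2,\alpha)$, then $\rho p_1^2\le1$ and
\begin{equation}\label{size}
p_1\sqrt{|\Lambda_n|}-\alpha\le n\le\alpha+p_2\sqrt{|\Lambda_n|},\quad\forall n\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
By \ref{H4}, we have $\calN(r)<n$ for $r<|\Lambda_n|$, and $\calN(|\Lambda_n|)\ge n$. Together with \ref{H6}, this gives \eqref{size}. For $n>q$, \ref{H5} and \eqref{size} yield
\[
\rho(n^2-1)\le|\Lambda_n|+|\Lambda_1|\le\frac{(n+\alpha)^2}{p_1^2}+|\Lambda_1| .
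\]
Dividing by $n^2$ and letting $n\to\infty$, we get $\rho p_1^2\le1$.
\end{proof}

Next we bound the product in \eqref{general}. We shall use Euler's formula
\begin{equation}\label{euler}
\prod_{j\ge1}\left(1+\frac{x^2}{j^2}\right)=\frac{\sinh\pi x}{\pi x}\le e^{\pi x},\quad\forall x>0 .
\end{equation}

\begin{lemma}\label{l2}
Let $\Lambda\in\calL(\beta,\rho,q,p_0,p_1,p_2,\alpha)$ and $C_0:=\big(12+3(9\alpha^2+1)/(p_0^2|\Lambda_1|)\big)^{1/2}$. For all $k\ge1$, one has $B_k\ge1$ and
\[
W_k\le B_k^{m_k}\exp\left[\Big(2C_0q+\frac{2\pi}{\sqrt\rho}\Big)\sqrt{|\Lambda_k|}\right]\calP_k .
\]
\end{lemma}

\begin{proof}
If $|n-k|\ge q$, then $|\Lambda_n-\Lambda_k|\ge\rho(n-k)^2$ by \ref{H5}. By \eqref{euler}, the corresponding factors of $W_k$ contribute at most
\[
\prod_{j\ge1}\left(1+\frac{|\Lambda_k|}{\rho j^2}\right)^2\le e^{2\pi\sqrt{|\Lambda_k|/\rho}} .
\]

If $1\le|n-k|<q$, then $|\Lambda_n-\Lambda_k|+|\Lambda_k|\le3|\Lambda_{k+q}|$ by \ref{H4}. These $m_k$ factors therefore contribute at most $(3|\Lambda_{k+q}|)^{m_k}\calP_k$. Put $d=(q-k)_+$, so that $k+q\le2k+d$. Since $\rho p_1^2\le1$, we have
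\[
B_k\ge1+d^2+p_2^2/p_1^2\ge1 .
\]
Using both inequalities in \eqref{size} and then the Cauchy--Schwarz inequality, we get
\[
|\Lambda_{k+q}|\le\left(\frac{2k+d+\alpha}{p_1}\right)^2
\le\left(\frac{3\alpha}{p_1}+\frac d{p_1}+\frac{p_2}{p_1}\,2\sqrt{|\Lambda_k|}\right)^2
\le B_k\left(\frac{9\alpha^2+1}{p_0^2}+4|\Lambda_k|\right).
\]
As $|\Lambda_k|\ge|\Lambda_1|$, and $x^2\le e^x$ for $x\ge0$, it follows that
\[
3|\Lambda_{k+q}|\le B_kC_0^2|\Lambda_k|\le B_ke^{C_0\sqrt{|\Lambda_k|}} .
\]
We conclude by raising this to the power $m_k\le2q$.
\end{proof}

The following example is not used in the proofs of the theorems. It shows that the term $(q-k)_+^2$ cannot be dropped from $B_k$, even for real sequences.

\begin{proposition}\label{p1}
The sequence $\Lambda=\{n^2\}_{n\ge1}$ belongs to $\calL(0,1,q,1,1,1,1)$ for every $q\ge1$. Take $T=1$ and $k=1$, and fix any $C>0$. For $q$ large enough, no biorthogonal family satisfies \eqref{GBO} with $\calH_1^{\rm r}$ and $\calH_2^{\rm r}$ in place of $\calH_1$ and $\calH_2$.
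\end{proposition}

\begin{proof}
The first assertion is clear, since $\calN(r)=\lfloor\sqrt r\rfloor$. Every biorthogonal family satisfies $\|q_1\|_{L^2(0,1)}\ge1/\|e_1\|_{L^2(0,1)}\ge1$. On the other hand, $\calP_1=\prod_{n=2}^q(n^2-1)^{-1}$, so the right-hand side of the proposed bound is
\[
4^{q-1}e^{C(q+9)}\,\frac{2}{(q-1)!\,(q+1)!}.
\]
This tends to $0$ as $q\to\infty$.
\end{proof}

\begin{remark}
In this example $B_1^{m_1}\calP_1=(2+(q-1)^2)^{q-1}\calP_1=e^{O(q)}$, so the prefactor in \eqref{main} has the right size up to a factor $e^{O(q)}$. Requiring $q$ to be the least integer for which \ref{H5} holds does not remove the obstruction. Indeed, for $q\ge2$, add $1/2$ to $n^2$ when $n=q+1$ or $n\ge2q+1$, and take $\alpha=2$. Then $q$ is minimal for $\rho=1$, and $\calP_1$ is unchanged. In \cite[Section 3.1]{GBO}, the term in $q^2$ is lost in the real-case bound for $|\Lambda_n|$, $|n-k|<q$.
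\end{remark}

\section{Proof of the main results}\label{s3}

We first deduce Theorem~\ref{t1} from Theorem~\ref{t2}. The latter is proved in the two subsections that follow, independently of Section~\ref{s2}.

\begin{proof}[Proof of Theorem~\ref{t1}]
By \ref{H2}, $\Lambda_1\ne0$. Put $\kappa=1+\alpha/\sqrt{|\Lambda_1|}$ and $p=\kappa(1+p_2)\ge1$. From \eqref{size} and \ref{H4} we get $n\le p\sqrt{|\Lambda_n|}$, so Theorem~\ref{t2} applies. Inserting Lemma~\ref{l2} into \eqref{general} gives \eqref{main} with
\[
C=4\pi^2\kappa^2+2C_0 .
\]
This constant depends only on $|\Lambda_1|$, $p_0$ and $\alpha$, and it is increasing in $\alpha$.

Since $\rho p_1^2\le1$, we have $\rho^{-1/2}\le1+\rho^{-1}\le1+(\rho^2p_1^2)^{-1}$, and hence
\[
q+p_2+\rho^{-1/2}\le\calH_2^{\rm r}\le\calH_2 .
\]
Moreover $B_k\ge1$ and $m_k\le2q-2$, so $B_k^{m_k}\le\calH_1$. This proves item~1. Item~2 follows because $B_k^{m_k}=\calH_1^{\rm r}$ for $k\ge q$. Item~3 follows from item~1 and the inequality $\calH_1\le(1+q^2)^{2q-2}\calH_1^{\rm r}$.
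\end{proof}

\subsection{A two-point difference operator}

The next lemma provides the coefficients of an operator that preserves constants and annihilates a given exponential.

\begin{lemma}\label{l3}
Let $\mu\in\C\setminus\{0\}$ and $\ell>0$. There exist $h\in(0,\ell]$ and $a,b\in\C$ such that
\[
a+b=1,\qquad a+be^{-\mu h}=0,\qquad|a|+|b|\le\coth\frac{|\mu|\ell}2 .
\]
\end{lemma}

\begin{proof}
Let $h$ be the largest number in $(0,\ell]$ with $|\Im\mu|\,h\le\pi$, and write $w=\mu h/2=x+iy$. Then $w\ne0$ and $|y|\le\pi/2$, so $\sinh w\ne0$. The numbers
\[
a=-\frac{e^{-w}}{2\sinh w},\qquad b=\frac{e^{w}}{2\sinh w}
\]
satisfy the two equalities, and
\[
\frac1{(|a|+|b|)^2}=\frac{|\sinh w|^2}{\cosh^2x}=1-\frac{\cos^2y}{\cosh^2x}.
\]
Since $\tanh^2=1-\cosh^{-2}$ and $\cos y\ge0$, it remains to check that
\[
\cos y\,\cosh(|\mu|\ell/2)\le\cosh x .
\]
If $h<\ell$, this holds because $\cos y=0$. If $h=\ell$, then $|\mu|\ell/2=|w|$. With $\gamma_j=\pi^2(j-\frac12)^2\ge y^2$, Euler's products for $\cos$ and $\cosh$ give
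\[
\cos y\,\cosh|w|=\prod_{j\ge1}\left(1-\frac{y^2}{\gamma_j}\right)\left(1+\frac{x^2+y^2}{\gamma_j}\right)
\le\prod_{j\ge1}\left(1+\frac{x^2}{\gamma_j}\right)=\cosh x . \qedhere
\]
\end{proof}

\subsection{Choice of the steps and proof of Theorem~\ref{t2}}

Fix $T>0$ and $k\ge1$. Put $\lambda=|\Lambda_k|$ and $\mu_n=\Lambda_n-\Lambda_k$ for $n\ne k$. The hypothesis gives
\begin{equation}\label{tri}
\lambda+|\mu_n|\ge|\Lambda_n|\ge n^2/p^2 .
\end{equation}
We choose
\[
s=\sqrt\lambda+\frac{2\pi p}T,\qquad R=\lambda+s^2\le2s^2,\qquad\tau=\frac{\pi p}s\le\frac T2 ,
\]
and, for $n\ne k$,
\[
\ell_n=\frac1{|\mu_n|}\log\left(1+\frac{|\mu_n|}R\right)=\int_0^1\frac{d\theta}{R+\theta|\mu_n|}.
\]

\medskip\noindent\textbf{1. The sum of the steps.}
For $0\le\theta\le1$, \eqref{tri} gives $R+\theta|\mu_n|\ge s^2+\theta n^2/p^2$. Comparing the sum over $n$ with an integral, we obtain
\begin{equation}\label{length}
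\sum_{n\ne k}\ell_n\le\int_0^1\!\!\int_0^\infty\frac{dx\,d\theta}{s^2+\theta x^2/p^2}=\int_0^1\frac{\pi p}{2s\sqrt\theta}\,d\theta=\tau .
\end{equation}

\medskip\noindent\textbf{2. Isolating one coefficient.}
Let $h_n,a_n,b_n$ be given by Lemma~\ref{l3} for $\mu_n$ and $\ell_n$. For continuous functions $u$ on $[0,\infty)$, set
\[
D_nu(t)=a_nu(t)+b_nu(t+h_n).
\]
By the choice of $\ell_n$, we have $\coth(|\mu_n|\ell_n/2)=1+2R/|\mu_n|$. Hence
\begin{equation}\label{step}
\|D_nu\|_{L^2(0,\sigma)}\le\left(1+\frac{2R}{|\mu_n|}\right)\|u\|_{L^2(0,\sigma+\ell_n)},\quad\forall\sigma>0 .
\end{equation}

Let $f=\sum_{n=1}^Nc_ne_n$ with $N\ge k$ and $c_n\in\C$, and put
\[
g(t)=e^{\Lambda_kt}f(t)=c_k+\sum_{n\le N,\ n\ne k}c_ne^{-\mu_nt}.
\]
The operator $D_n$ multiplies each exponential $e^{-zt}$ by the scalar $a_n+b_ne^{-zh_n}$. This scalar is $1$ for $z=0$ and $0$ for $z=\mu_n$. Therefore, applying to $g$ all the $D_n$ with $n\le N$ and $n\ne k$ leaves the constant function $c_k$. We take its norm in $L^2(0,\tau)$ and use \eqref{step} repeatedly, together with \eqref{length}. Since $2\tau\le T$, we find
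\begin{equation}\label{coef}
\sqrt\tau\,|c_k|\le\prod_{n\ne k}\left(1+\frac{2R}{|\mu_n|}\right)\|g\|_{L^2(0,2\tau)}
\le e^{2\tau\lambda}\prod_{n\ne k}\left(1+\frac{2R}{|\mu_n|}\right)\|f\|_{L^2(0,T)} .
\end{equation}

\medskip\noindent\textbf{3. The product of the norms.}
By \eqref{tri} and $R\le2s^2$,
\[
1+\frac{2R}{|\mu_n|}\le\frac{\lambda+|\mu_n|+2R}{|\mu_n|}
=\left(1+\frac\lambda{|\mu_n|}\right)\left(1+\frac{2R}{\lambda+|\mu_n|}\right)
\le\left(1+\frac\lambda{|\mu_n|}\right)\left(1+\frac{4p^2s^2}{n^2}\right).
\]
By \eqref{euler}, the product in \eqref{coef} is thus at most
\[
W_k\,\frac{\sinh(2\pi ps)}{2\pi ps}\le W_k\,\frac{e^{2\pi ps}}{ps}.
\]
Also $2\tau\lambda\le2\pi p\sqrt\lambda$, and $\tau^{-1/2}\le s$ because $ps\ge p\sqrt\lambda\ge k\ge1$. So \eqref{coef} becomes
\[
|c_k|\le M_k\|f\|_{L^2(0,T)},\qquad M_k:=\frac1p\,e^{2\pi p(\sqrt\lambda+s)}\,W_k .
\]
By the definition of $s$, the number $M_k$ is exactly the bound in \eqref{general}.

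This inequality shows that $f\mapsto c_k$ is a well-defined linear form of norm at most $M_k$ on the span of the $e_n$. It extends by continuity to the closure of the span in $L^2(0,T;\C)$. The Riesz representation theorem then gives $q_k$ with
\[
\|q_k\|_{L^2(0,T;\C)}\le M_k\qquad\text{and}\qquad\int_0^Tf(t)\,\overline{q_k(t)}\,dt=c_k
\]
for every $f$ in the span. Taking $f=e_n$ shows that $\{q_k\}_{k\ge1}$ is biorthogonal to $\{e_k\}_{k\ge1}$. Theorem~\ref{t2} is proved. \hfill$\square$

\end{document}
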